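# On the Limits of Monotonicity in Cross-layer Adaptive $m$-QAM Modulation: An Unconditional Exponential Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper considers a queue served by adaptive quadrature amplitude modulation (QAM) over $M$ independent Markov fading subchannels. Dynamic programming (DP) for this system takes time exponential in $M$, and the monotonicity of the optimal policy has been proposed as a remedy. We prove that no exact algorithm avoids the exponential growth. The proof has two steps. Firstly, we describe systems with three-state slow fading subchannels whose optimal policy is nondecreasing in the queue state and in every subchannel state. Secondly, we tune the transition probabilities so that the Bellman equation carries out an arbitrary exponential-time computation. Consequently, finding the optimal action in one given state is EXP-complete and cannot be done in time $2^{o(M)}$. The bound rests on no unproved conjecture. It holds with a fixed discount factor, a bounded range of signal-to-noise ratios (SNRs) and a buffer of size linear in $M$.

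**Index Terms**—computational complexity, cross-layer adaptive modulation, curse of dimensionality, dynamic programming, Markov decision process, monotonic policy.

## I. Introduction

Consider a transmitter that stores arriving packets in a finite queue and sends them over $M$ parallel fading subchannels. In each decision epoch, a scheduler observes the queue and the subchannels and selects the QAM constellations. It aims to minimize a long-run weighted sum of packet loss and transmission power.

When the fading is modeled by finite-state Markov chains (FSMCs), this problem is a Markov decision process (MDP) [2], and its optimal policy has a threshold structure [1], [3], [4]. For one channel, Ding, Sadeghi and Kennedy [1] use $L^\natural$-convexity to show that the optimal action grows by zero or one with each extra queued packet. They call this the bounded marginal effect. They also give conditions for monotonicity in the channel state under slow fading. One motivation in [1, Secs. I and IV] is that the cost of DP is exponential in the number of subchannels.

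However, the monotonic policy iteration in [1] saves only a factor of the order of the number of actions. The stochastic approximation algorithm in [1] keeps separate thresholds for each channel state. Both are still exponential in $M$. It is therefore natural to ask whether a better use of monotonicity, independence and slow fading can remove this dependence.

On the other hand, several stochastic control problems are known to be complete for exponential time (EXP). They include the control of multiclass queueing networks [5], general factored MDPs [6], and general finite-horizon MDPs with the horizon written in binary [7]. These reductions rely on the freedom to design a large controlled system. For convex control of a single stock, the closest result we know is the #P-hardness of inventory control with demands written in binary [8], which gives no unconditional bound. We know of no earlier superpolynomial lower bound for the system above.

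This paper shows that the exponential dependence cannot be removed. Our setting differs from [5]–[7] in three respects. Firstly, the only controlled variable is one queue, and the cost is convex in the action. Secondly, all other state variables are independent, uncontrolled, fully observed birth–death chains with three states. Thirdly, the optimal policy is monotonic in every state variable.

Several ideas are borrowed. We reduce from alternating machines, as in [5], and compute with geometrically shrinking values, as in [7]. Our equation for the marginal value is a discrete form of the known link between two-sided control and stopping games [9]. Confining the hard inputs of a monotonic function to one level set is the slice-function idea of Berkowitz [10]. The new ingredient is a way to make independent, reversible chains carry a directed computation.

### A. Main Results

Fix any rational discount factor $\beta\in[0.9,1)$, such as the value $0.95$ used in [1]. We construct one explicit sequence of systems with the following properties.

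- The optimal policy is nondecreasing in the queue state and in every subchannel state, and it has the bounded marginal effect (Theorem III.4).
- Computing one optimal action is EXP-complete. For some $c_0>0$, no deterministic algorithm does it in time $O(2^{c_0M})$. This is tight up to the constant in the exponent (Theorem V.1).
- Even with unlimited off-line computation, the optimal policy has no polynomial-size circuits unless $\mathrm{EXP}\subseteq\mathrm{P/poly}$ (Corollary V.2).
- A $\delta$-optimal action cannot be found in time polynomial in $M$ and $\log(1/\delta)$ unless $\mathrm P=\mathrm{PSPACE}$ (Corollary V.3).

### B. Paper Organization

Section II states the model. Section III introduces a class of systems and proves that their optimal policies are monotonic. Section IV embeds a computation in such a system, and Section V derives the lower bounds. Three technical proofs appear in the appendices.

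## II. System and MDP Formulation

We use the model of [1] with the channel split into subchannels.

### A. Assumptions

**Assumption II.1.** The queue holds at most $L_B$ packets. The numbers of arrivals $f\in\{0,\dots,L_B\}$ are i.i.d. over epochs. In each epoch, transmission precedes the arrivals.

**Assumption II.2.** Subchannel $i\in\{1,\dots,M\}$ is an FSMC on $\{1,\dots,K\}$ with transition matrix $P_i$ and SNR levels $0<\Gamma_{i,1}<\dots<\Gamma_{i,K}$. The subchannels and the arrivals are mutually independent. The scheduler observes $h=(h_1,\dots,h_M)$.

**Assumption II.3.** Action $a\in\{0,\dots,A_m\}$, where $A_m\le L_B$, serves up to $a$ packets. It loads $a$ bits per symbol period onto the subchannels at minimum power.

### B. Markov Decision Process Modelling

The state is $(b,h)$, where $b$ is the queue occupancy. The channel moves with probability $P(h,h')=\prod_iP_i(h_i,h_i')$, and the queue moves to $b'=\min\{[b-a]^++f,L_B\}$. We choose the unit of cost so that the bit error rate constant in [1] equals one. The overflow and power costs are then
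$$c_q(b,a)=w\,\mathbb E_f\big[[b-a]^++f-L_B\big]^+,\qquad c_{tr}(h,a)=\min_{a_1+\dots+a_M=a}\ \sum_i\frac{2^{a_i}-1}{\Gamma_{i,h_i}},$$
where the $a_i$ are nonnegative integers.

Let $\mu_a(h)$ be the $a$th smallest member of the multiset of marginal costs
$$\{2^j/\Gamma_{i,h_i}: 1\le i\le M,\ j\ge0\}.$$
The marginal costs of each subchannel increase with $j$, so $c_{tr}(h,a)=\mu_1(h)+\dots+\mu_a(h)$.

### C. Objective and Dynamic Programming

The minimum expected discounted cost $V$ is the unique solution of $V(b,h)=\min_aQ(b,h,a)$, where
$$Q(b,h,a)=c_q(b,a)+c_{tr}(h,a)+\beta\sum_{h'}P(h,h')\,\mathbb E_fV(b',h').$$
Let $\theta^*(b,h)$ be the smallest minimizing action.

All parameters are rational, and the channel is given by the $M$ small matrices $P_i$. Linear programming [11] computes $\theta^*$ in time $K^{O(M)}$ times a polynomial in $L_B$ and the input length.

## III. Slow Fading Systems with a Monotonic Optimal Policy

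Fix a rational $\beta\in[0.9,1)$. Throughout, $M$ is even and sufficiently large, and implied constants may depend on $\beta$. Put
$$B=2^{2/M},\quad \epsilon=2^{-M^2},\quad \eta=\epsilon^3,\quad Z=2M^{M+1},\quad F=4M+1,\quad S(h)=\sum_ih_i .$$
Note that $\epsilon Z=2^{-M^2+O(M\log M)}$.

### A. Queue and SNR Levels

Let $K=3$, $f\equiv F$, $L_B=A_m=F+1$ and $w=20$.

For $0\le k<M/2$, let $\rho_{2k+1}$ be $B^k$ rounded to the nearest multiple of $\eta$, and let $\rho_{2k+2}=(1+\eta)\rho_{2k+1}$. Then $1=\rho_1<\dots<\rho_M<2$. Set
$$\Gamma_{i,k}=4^{k-1}/\rho_i .$$

The marginal costs are now the numbers $\rho_i2^j$ with $j\ge-2(h_i-1)$. Exactly $2(S(h)-M)$ of them are below $1$. The others form a sorted list that does not depend on $h$. Entries $2k+1$ and $2k+2$ of this list are $B^k(1+O(\eta))$, and their ratio is exactly $1+\eta$. Hence
$$\mu_a(h)=B^{\lceil a/2\rceil-1+M-S(h)}(1+O(\eta))\quad\text{for } a>2(S(h)-M). \tag{1}$$
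In particular, $p(h):=\mu_F(h)$ depends only on $S(h)$, lies in $[1,16]$, and satisfies
$$p(h)=B^{3M-S(h)}(1+O(\eta)),\qquad \mu_{F+1}(h)=(1+\eta)p(h). \tag{2}$$
Only the exponents $-4\le j\le4$ are ever used, so no subchannel carries more than nine bits per symbol.

Define
$$D(h)=V(F+1,h)-V(F,h),\qquad U(h)=\beta\sum_{h'}P(h,h')D(h').$$
Write $\operatorname{clip}(y;l,u)=\min\{\max\{y,l\},u\}$.

**Lemma III.1.** We have $\theta^*(0,h)=0$. For $b\ge1$, only the actions $b-1$ and $b$ can be optimal, and
$$Q(b,h,b-1)-Q(b,h,b)=U(h)-\mu_b(h). \tag{3}$$
Moreover,
$$D(h)=\operatorname{clip}\big(U(h);\,p(h),\,(1+\eta)p(h)\big). \tag{4}$$

*Proof:* An action $a>b$ has the same effect as $a=b$ and costs more. If $a\le b-2$, raising $a$ by one does not change the next state. It saves $w$ in overflow and adds at most $16(1+\eta)<w$ in power.

The actions $b-1$ and $b$ cause no overflow and lead to queue states $F+1$ and $F$, respectively. This gives (3) and
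$$V(b,h)=c_{tr}(h,b-1)+\beta\sum_{h'}P(h,h')V(F,h')+\min\{\mu_b(h),U(h)\}.$$
Therefore $D=\mu_F+\min\{\mu_{F+1},U\}-\min\{\mu_F,U\}$, which is (4). ∎

### B. Transition Probabilities

Let $S_0$ be an integer with $5M/2\le S_0<3M$. Put $r=\beta^{-1/(S_0-2M)}$ and $\tau=(r-1)/(B-1)$. Then $\ln r=\Theta(1/M)$. Since $B-1\sim(\ln4)/M$, we also have $0.7(1-\beta)\le\tau\le1.7(1-\beta)$. The matrix
$$\bar P=\begin{pmatrix}1-B\tau/r&B\tau/r&0\\ \tau&1-\tau-B\tau&B\tau\\ 0&\tau&1-\tau\end{pmatrix}$$
satisfies $\sum_{k'}\bar P(k,k')B^{k-k'}=r^{k-2}$ for $k=1,2,3$. For vectors, we write $\bar P(h,h')=\prod_i\bar P(h_i,h'_i)$.

**Definition III.2 (scored system).** Choose integer *scores* $s_i(k)$ with $|s_i(k)|\le2Z$ and rational *trims* $t_i\in[-\epsilon^2,\epsilon^2]$. Write
$$s(h)=\sum_is_i(h_i),\qquad \lambda_i(k)=\sum_{k'}P_i(k,k')B^{k-k'}.$$
Obtain $P_i$ from $\bar P$ in two steps, using the diagonal to keep the row sums equal to one.

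1. Adjust the entries $(1,2)$, $(2,1)$ and $(3,2)$ so that $\ln\lambda_i(k)=(k-2)\ln r+\epsilon s_i(k)$ for each $k$. Then round the off-diagonal entries to the nearest multiples of $\eta$.
2. Add $t_i$ to the entry $(1,2)$.

Each adjusted entry affects only its own $\lambda_i(k)$, and it does so affinely with a slope of magnitude $\Theta(1/M)$. So step 1 is possible, and entrywise
$$P_i=\bar P+O(M\epsilon Z). \tag{5}$$
We use only two properties of the rounding: its error is $O(\eta)$, and equal scores in the same row give equal rows. It can therefore be done by a fixed numerical routine in polynomial time.

Every $P_i$ is tridiagonal, and its transitions between adjacent states have probabilities in $[(1-\beta)/2,\,2(1-\beta)]$. In particular $P_i(k,k+1)+P_i(k+1,k)\le1$. So $P_i$ is first order stochastic nondecreasing, like the slow fading channels in [1].

**Lemma III.3.** In a scored system,
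$$\ln\frac{U(h)}{p(h)}=(S(h)-S_0)\ln r+\epsilon s(h)+O(M\epsilon^2). \tag{6}$$
If the first nonzero entry of $(S(h)-S_0,\ s(h))$ is negative, then $D(h)=p(h)$. If it is positive, then $D(h)=(1+\eta)p(h)$.

*Proof:* By (2), (4) and independence,
$$U(h)/p(h)=\beta\prod_i\lambda_i(h_i)\,(1+O(\eta)).$$
Rounding and trimming change each $\ln\lambda_i(k)$ by $O(\epsilon^2)$, and $\ln\beta=-(S_0-2M)\ln r$. This proves (6). The remaining claims follow from (4), because $\ln r\gg M\epsilon Z$ and $\epsilon\gg M\epsilon^2+\eta$. ∎

### C. Nondecreasing Optimal Policy in Queue and Channel States

**Theorem III.4.** In every scored system, $\theta^*(b+1,h)-\theta^*(b,h)\in\{0,1\}$, and $\theta^*$ is nondecreasing in each $h_i$.

*Proof:* For $b\ge1$, Lemma III.1 shows that $\theta^*(b,h)$ equals $b$ if $U(h)>\mu_b(h)$, and equals $b-1$ otherwise. Since $\mu_b$ is nondecreasing in $b$, the first claim follows.

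By (2), (6) and $r<B$, every $h$ satisfies $\ln U(h)\ge(3M-S_0)\ln r-o(1/M)>0$. Now suppose that $\theta^*(b,h)=b\ge1$, and obtain $h'$ by raising one coordinate of $h$ by one. If $b\le2(S(h')-M)$, then $\mu_b(h')<1<U(h')$. Otherwise (1) applies at both $h$ and $h'$, and (6) gives
$$\ln\frac{U(h')}{\mu_b(h')}-\ln\frac{U(h)}{\mu_b(h)}=\ln r+o(1/M)>0 .$$
In either case $\theta^*(b,h')=b$. ∎

## IV. Embedding a Computation in the Optimal Policy

Lemma III.3 determines $D$ except on the states where $S=S_0$ and $s=0$. We now arrange that these states form a Boolean circuit of exponential size.

### A. Flip Programs

**Definition IV.1 (flip program).** A flip program has a bit vector $x$ and finitely many control states. Each terminal control state has a value in $\{0,1\}$. Each nonterminal control state $q$ has an address $j(q)$ and successors $\operatorname{next}(q,v,e)$ for $v,e\in\{0,1\}$.

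A nonterminal configuration $z=(q,x)$ has two successors $z_0,z_1$, which may coincide. To obtain $z_e$, read $v=x_{j(q)}$, flip that bit, and enter $\operatorname{next}(q,v,e)$.

The program is *graded* if there is a nonnegative integer function $\operatorname{rk}$ on all configurations that vanishes on terminal ones and satisfies $\operatorname{rk}(z_e)=\operatorname{rk}(z)-1$. A terminal configuration has the value of its control state. The other values are given by
$$\operatorname{val}(z)=\operatorname{NOR}(\operatorname{val}(z_0),\operatorname{val}(z_1)).$$

**Lemma IV.2.** Let $\mathcal M$ be an alternating Turing machine that uses space $O(n)$ and halts on every branch. In time polynomial in $n$, one can construct a graded flip program with

- $O(n)$ bits and $O(n)$ control states,
- $O(1)$ transitions into each control state, and
- ranks at most $2^{O(n)}$.

Given a word of length $n$ and a bound $T$ on the running time of $\mathcal M$ on it, one can compute in polynomial time a nonterminal configuration of rank $O(nT)$ whose value is $1$ exactly when $\mathcal M$ accepts.

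*Proof:* See Appendix A. ∎

### B. Legal Channel States

We build a graph $G$ from this program. For each control state $q$ and sign $\sigma\in\{+1,-1\}$, create two *junctions* of sign $\sigma$: a reference $R_q^\sigma$ and a gate $N_q^\sigma$.

A *wire* is a path from an origin junction to a target junction through three new nodes, which take the sign of the origin. For each nonterminal $q$, each $v\in\{0,1\}$ and each $\sigma$, put $q_e=\operatorname{next}(q,v,e)$ and create six wires:
$$R^\sigma_{q_0}\to R^\sigma_q,\qquad R^\sigma_{q_0}\to N^\sigma_q,\qquad\text{two copies of }N^{-\sigma}_{q_e}\to N^\sigma_q\ \text{ for each } e=0,1. \tag{7}$$

The nodes created so far are called *types*. Ignore the directions of the edges. Attach leaves until every type has the same degree $\Delta=O(1)$, and then add isolated nodes. The resulting graph $G$ has no triangles.

The system has one *control subchannel* for each node of $G$, an ordered *pair* of subchannels for each of the $n_x$ program bits, and one *balance subchannel*. The number of isolated nodes is chosen so that $M=\kappa n$, where $\kappa$ is a sufficiently large even constant. A pair is *at rest* if it is in state $(1,3)$, which encodes $0$, or in state $(3,1)$, which encodes $1$.

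A channel state is *legal of type $u$* if the following conditions hold.

1. The control subchannel of each node $u'$ is in state $1+\min\{\operatorname{dist}_G(u,u'),2\}$. This is a truncated form of the classical Fréchet embedding.
2. If $u$ is a junction, all pairs are at rest and the balance subchannel is in state $2$.
3. If $u$ is interior to a wire created for $(q,v)$, all pairs other than pair $j(q)$ are at rest. Pair $j(q)$ and the balance subchannel form the corresponding interior triple of the following sequence, chosen by the sign of $u$:

$$\begin{aligned}+1:&\quad(3,1,2),\ (2,1,3),\ (2,2,2),\ (2,3,1),\ (1,3,2),\\ -1:&\quad(3,1,2),\ (3,2,1),\ (2,2,2),\ (1,2,3),\ (1,3,2).\end{aligned} \tag{8}$$

The sequence is laid along the wire so that the target end encodes $v$ and the origin end encodes $1-v$.

Every triple in (8) sums to $6$. Hence all legal states have the same sum
$$S_0=3M-2n_x-\Delta-3,$$
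which lies in $[5M/2,3M)$ for large $\kappa$. Let $p_0$ be the common value of $p$ on legal states, and let $\sigma(h)$ be the sign of the type of $h$. For $z=(q,x)$, let $R^\sigma(z)$ and $N^\sigma(z)$ be the legal states of types $R_q^\sigma$ and $N_q^\sigma$ whose pairs encode $x$.

Join two distinct legal states if $P(h,h')>0$, that is, if no coordinate differs by $2$.

**Lemma IV.3.** This graph has degree at most $\Delta$. It consists of the junction states and, for each nonterminal $z$ and each $\sigma$, the following internally disjoint wires of four edges:
$$R^\sigma(z_0)\to R^\sigma(z),\qquad R^\sigma(z_0)\to N^\sigma(z),\qquad\text{two copies of }N^{-\sigma}(z_e)\to N^\sigma(z)\ \text{ for each } e=0,1.$$
The product of $\beta\bar P(h,h')$ over the four steps from target to origin is the same number $g$ for all wires, and $2^{-O(M)}\le g<1$.

*Proof:* Let adjacent states have types $u$ and $u'$. The control subchannel of $u$ cannot jump from $1$ to $3$, so $u'$ is $u$ or a neighbor of $u$. A pair that is at rest in both states cannot have changed. Hence $u'\ne u$, and only the pair addressed by the wire containing the edge $uu'$ can change.

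In each line of (8), the second and the fourth triple are each within one step of exactly one end. So a wire can be entered only from a junction state with the prescribed bit value, and it leads to the junction state with that bit flipped. Conversely, all these steps change each coordinate by at most one. This proves the description and the degree bound.

Since $G$ has no triangles, the control subchannels make the same moves on every edge: one $1\to2$, one $2\to1$, and $\Delta-1$ each of $2\to3$ and $3\to2$. The other control subchannels stay at $3$. Each resting pair contributes one stay at $1$ and one stay at $3$. Along either line of (8), in either direction, the triple makes each of the four possible moves twice, and it stays once at $1$, twice at $2$ and once at $3$.

So $g$ is the same for all wires. It is $\beta^4$ times $4M$ factors in $[(1-\beta)/2,1)$. ∎

### C. Scores and Trims

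A *swap* exchanges the states of the two members of a pair.

**Lemma IV.4.** There are scores and a function $\bar D$, neither depending on the trims, such that

- $\bar D$ is invariant under swaps;
- $D=\bar D$ on all states that are not legal;
- $\bar D=p_0$ on legal states of sign $+1$, and $\bar D=(1+\eta)p_0$ on legal states of sign $-1$;
- the two members of each pair have equal scores in state $1$ and equal scores in state $3$.

*Proof:* Treat each pair, and each remaining subchannel, as a block. Number the blocks $1,\dots,J$. Let $d_j(h)$ be the sum of $h_i^2$ over block $j$. This number is at most $18$ and determines the block's state up to a swap. Let $d_0(h)$ count the pairs whose first member is in state $2$.

Then $C(h)=\sum_{j=0}^JM^jd_j(h)$ is a base-$M$ numeral with $0\le C(h)<Z/2$. It has a common value $C_u$ on the legal states of type $u$. Let $\mathcal U(h)$ be the set of types whose control subchannel is in state $1$, and define
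$$s(h)=C(h)-Z+\sum_{u\in\mathcal U(h)}(Z-C_u). \tag{9}$$
This is a sum of functions of single coordinates, each bounded by $2Z$, where the constant $-Z$ is assigned to the balance subchannel. The scores of the two members of a pair differ only in state $2$.

If $\mathcal U(h)$ is empty, then $s(h)<0$. If $|\mathcal U(h)|\ge2$, then $s(h)>0$. If $\mathcal U(h)=\{u\}$, then $s(h)=C(h)-C_u$.

Suppose first that no sequence of swaps makes $h$ legal. If $\mathcal U(h)=\{u\}$, some digit $d_j(h)$ with $j\ge1$ differs from that of $C_u$, and the highest such digit fixes the sign of $s(h)$. So, whatever $\mathcal U(h)$ is, $s(h)\ne0$ and swaps preserve its sign. They also preserve $S(h)$. Let $\bar D(h)$ be the value given by Lemma III.3.

Suppose instead that swaps make $h$ legal of type $u$. Put $\bar D(h)=p_0$ if $u$ has sign $+1$, and $\bar D(h)=(1+\eta)p_0$ otherwise. If $h$ itself is not legal, then $u$ is an interior node, and its addressed pair has exactly one entry equal to $2$ and has been swapped. By (8), this swap lowers $d_0$ by one for sign $+1$ and raises it by one for sign $-1$. Thus $s(h)=-1$ or $s(h)=1$, respectively, and Lemma III.3 gives $D(h)=\bar D(h)$. ∎

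For terminal $z$, call $R^\sigma(z)$ a *source*, and call $N^\sigma(z)$ a source if $\operatorname{val}(z)=1$. Let $\iota$ be the indicator function of the sources.

**Lemma IV.5.** One can compute trims in polynomial time such that every legal state $h$ satisfies exactly
$$\beta\sum_{h'}P(h,h')\bar D(h')=\bar D(h)+\tfrac14\,\sigma(h)\,\eta p_0\,\iota(h). \tag{10}$$

*Proof:* See Appendix B. ∎

By (10), the deviation $D-\bar D$ is driven only by the sources. Up to scaling and small errors, a reference carries the signal $1$, and a gate with inputs $y_0,y_1\in\{0,1\}$ outputs $[1-2y_0-2y_1]^+$, which is their NOR. Signals also flow backward along the wires, because the chains are reversible. The next proposition shows that neither this flow nor the accumulated error changes the result.

**Proposition IV.6.** Let $z$ be nonterminal and let $h=N^{+1}(z)$. Then $U(h)-p(h)$ is positive if $\operatorname{val}(z)=1$ and negative if $\operatorname{val}(z)=0$. In both cases,
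$$|U(h)-p(h)|\ge\eta\, g^{\operatorname{rk}(z)}/8 .$$

*Proof:* See Appendix C. ∎

## V. Lower Bounds

We use two classical results.

- The languages decided in alternating space $O(n)$ are exactly those in $\mathrm{DTIME}(2^{O(n)})$ [12].
- Some language in $\mathrm{DTIME}(2^{3n})$ is not in $\mathrm{DTIME}(2^n)$ [13].

**Theorem V.1.** For every rational $\beta\in[0.9,1)$, there are a constant $c_0>0$ and systems $\Sigma_n$, defined for all large $n$ and constructible in time polynomial in $n$, with the following properties.

1. There are $M=\Theta(n)$ independent three-state birth–death subchannels. Their transitions between adjacent states have probabilities in $[(1-\beta)/2,\,2(1-\beta)]$. All SNR levels lie in $(1/2,16]$, and $L_B=A_m=4M+2$.
2. The optimal policy is nondecreasing in $(b,h_1,\dots,h_M)$ and has the bounded marginal effect.
3. Given $\Sigma_n$ and $h$, it is EXP-complete to decide whether $\theta^*(F,h)=F$. No deterministic Turing machine decides this in time $O(2^{c_0M})$, whereas time $2^{O(M)}$ suffices.

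*Proof:* Let $\mathcal L$ be the tagged union of three languages:

- an EXP-complete language, padded so that it lies in $\mathrm{DTIME}(2^{O(n)})$;
- a language in $\mathrm{DTIME}(2^{3n})\setminus\mathrm{DTIME}(2^n)$;
- the true quantified Boolean formulas.

An alternating machine $\mathcal M$ decides $\mathcal L$ in linear space. A clock makes it halt on every branch within $2^{O(n)}$ steps. We let it evaluate formulas directly, so that it takes polynomial time on them.

Let $\Sigma_n$ be the scored system built from $\mathcal M$ in Section IV. Items 1 and 2 follow from Section III, and the upper bound follows from Section II-C.

Given a word of length $n$, compute the configuration $z$ of Lemma IV.2 and put $h=N^{+1}(z)$. By (3) and Proposition IV.6, the optimal action at $(F,h)$ is unique. It is $F$ if the word is in $\mathcal L$ and $F-1$ otherwise. This polynomial-time reduction proves EXP-hardness.

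Since $M=\kappa n$, a running time of $O(2^{M/(2\kappa)})$ would put the second language in $\mathrm{DTIME}(2^n)$. So $c_0=1/(2\kappa)$ works. ∎

The queue threshold $\min\{b:\theta^*(b,h)\ge F\}$ equals $F$ exactly when $\theta^*(F,h)=F$. The bound therefore also applies to computing a single one of the optimal thresholds studied in [1].

**Corollary V.2.** If the optimal policies of the systems $\Sigma_n$ have Boolean circuits of size polynomial in $M$, then $\mathrm{EXP}\subseteq\mathrm{P/poly}$.

*Proof:* The system depends only on $n$, and the word enters only through $h$. So these circuits give polynomial-size circuits for $\mathcal L$. ∎

**Corollary V.3.** Suppose that an algorithm, given $\Sigma_n$, $(b,h)$ and $\delta>0$, finds an action $a$ with $Q(b,h,a)\le V(b,h)+\delta$ in time polynomial in $M$ and $\log(1/\delta)$. Then $\mathrm P=\mathrm{PSPACE}$.

*Proof:* For a quantified Boolean formula, Lemma IV.2 gives a configuration $z$ of polynomial rank. By Proposition IV.6 and $g\ge2^{-O(M)}$, the $Q$-values of the actions $F-1$ and $F$ at $(F,N^{+1}(z))$ differ by at least $2^{-M^{O(1)}}$. By the proof of Lemma III.1, every other action is suboptimal by at least $1$. A suitable $\delta=2^{-M^{O(1)}}$ therefore decides the formula. ∎

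**Remark V.4.** These bounds concern exact and high-precision optimization. They do not exclude coarse approximation. For fixed $\beta$, sparse sampling [14] gives a randomized $\delta$-optimal policy for these systems in time quasi-polynomial in $M/\delta$ per decision. The hardness also depends on finely tuned differences between the matrices $P_i$, so we make no claim about identical Rayleigh subchannels.

## VI. Conclusion

We asked how far monotonicity can reduce the cost of optimal adaptive modulation over many subchannels. We constructed slow fading systems that satisfy both structural conclusions of [1], and proved that computing one optimal action in them takes exponential time. For exact optimization, these structural properties can therefore improve at most the constant in the exponent and lower-order factors.

Our encoding uses the fact that a three-state birth–death chain cannot jump between its extreme states. Whether two-state subchannels already give EXP-hardness remains open.

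## Appendix A

*Proof of Lemma IV.2.* We may assume that each configuration of $\mathcal M$ has two successors, possibly equal, and that halting configurations repeat. Store the state, the tape and a head marker in $O(n)$ bits, using a fixed number of bits per cell. Add a scratch bit, whose value is ignored. Add also a counter of $n_c=O(n)$ bits, where $2^{n_c}$ bounds the running time of $\mathcal M$ on words of length $n$. We may assume $1\le T\le2^{n_c}$.

A finite automaton can simulate one step of $\mathcal M$ in three sweeps. The first reads the state and the scanned symbol. After one binary choice, a sweep in each direction writes the successor. On malformed contents, the automaton makes the same sweeps with arbitrary results.

A visit to a bit takes two moves without branching. The first flips the bit and thereby reads it. The second flips it back if it is to be kept, and flips the scratch bit otherwise. A move without branching negates $\operatorname{val}$, so a visit preserves it.

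The binary choice takes two moves on the scratch bit. Branching on the second move gives OR, and branching on the first gives AND. We use these for existential and universal states, respectively.

A *round* is one simulated step followed by a sweep that increments the counter. If the counter overflows, the round ends in a terminal state whose value indicates whether the state just written is accepting. A control state consists of a position in the round and the automaton's finite memory. There are $O(n)$ control states, and each can be entered only from the preceding position, so it has $O(1)$ incoming transitions.

The counter is touched only in its own sweep. That sweep has no branching, and the carry is set to one on entry. Thus, from any configuration, reachable or not, all branches finish the current round at the same time, with the same counter contents and the same overflow outcome. Each later round adds one to the counter. Hence the program is graded, with ranks $O(n2^{n_c})$.

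Finally, start a round with the initial configuration of $\mathcal M$ and the counter equal to $2^{n_c}-T$. This configuration has the required rank and value. ∎

## Appendix B

*Proof of Lemma IV.5.* Only the control subchannels of types receive nonzero trims. Denote the left side of (10) by $\Phi(h)$.

*Dependence on the type.* Two legal states of type $u$ differ by swaps of resting pairs. The two members of a pair have identical rows $1$ and $3$, and $\bar D$ is invariant under swaps. So $\Phi(h)$ depends only on $u$. The right side of (10) also depends only on $u$.

A trim changes only row $1$, and the control subchannel of $u$ is the only control subchannel in state $1$. Therefore $\Phi(h)=\Phi_u(t_u)$ is an affine function of the single trim $t_u$.

*Existence.* At a legal state, $S=S_0$ and $s=0$. The trim changes $\lambda_u(1)$ by $-(1-1/B)t_u$. Since $p\le\bar D\le(1+\eta)p$, the calculation in Lemma III.3 gives
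$$\Phi_u(t_u)/p_0=1-\Theta(1/M)\,t_u+O(M\eta).$$
Because $\epsilon^2/M\gg M\eta$, the range of $\Phi_u$ on $[-\epsilon^2,\epsilon^2]$ contains $[p_0,(1+\eta)p_0]$. The right side of (10) lies in this interval. So the linear equation (10) has a rational solution $t_u\in[-\epsilon^2,\epsilon^2]$.

*Computation.* It suffices to evaluate $\Phi_u(\pm\epsilon^2)$. By the proof of Lemma IV.4, $\bar D(h')$ is determined by

- $S(h')$ and $\min\{|\mathcal U(h')|,2\}$, and
- when $\mathcal U(h')=\{u'\}$, the type $u'$ and the lexicographic comparison of $(d_J(h'),\dots,d_1(h'))$ with the corresponding digits of $C_{u'}$.

The blocks move independently, so one scan over them gives the joint distribution of the quantities in the first item. For each $u'$, make a further scan from block $J$ down to block $1$, restricted to the event $\mathcal U(h')=\{u'\}$. In this scan, keep the joint probabilities of the partial sum of $h'$ and the outcome of the comparison so far. Each scan maintains $O(M)$ rational numbers of polynomial length. The total time is polynomial. ∎

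## Appendix C

*Proof of Proposition IV.6.* Give the junction states of a configuration $z$ the *layer* $\ell=4\operatorname{rk}(z)$. Let $\ell$ increase by one at each step of a wire from origin to target. Since the program is graded, every edge in Lemma IV.3 joins consecutive layers.

Put $\nu=((1+\beta)/2)^M$ and $\alpha=2(\Delta+2)\nu$. Every entry of $P$ is at most $\nu$. The layers are at most $2^{O(n)}$, with a constant independent of $\kappa$. So we can take $\kappa$ large enough that $(\ell+1)\alpha\le1/10$ in every layer.

*Rescaling.* Set $\omega=g^{\operatorname{rk}(z)}/4$ at the junction states of $z$. Extend $\omega$ along the wires by
$$\omega(h)=\beta\bar P(h,h')\,\omega(h')\quad\text{whenever $h'$ is a neighbor of $h$ in the layer below.}$$
This is consistent by Lemma IV.3, and $0<\omega\le1/4$. On legal states define
$$X^*(h)=\frac{\sigma(h)\,(D(h)-\bar D(h))}{\eta p_0\,\omega(h)}.$$
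For a function $X$ on legal states, let
$$Y_X(h)=\iota(h)+\sum_{h'\text{ legal}}k(h,h')\,\sigma(h)\sigma(h')X(h'),\qquad k(h,h')=\frac{\beta P(h,h')\,\omega(h')}{\omega(h)}.$$
Since $D=\bar D$ off the legal states and $\omega=1/4$ at the sources, (10) gives
$$\sigma(h)\,(U(h)-\bar D(h))=\eta p_0\,\omega(h)\,Y_{X^*}(h). \tag{11}$$
By (4), $X^*$ is a fixed point of the map
$$(\mathcal TX)(h)=\operatorname{clip}\big(Y_X(h);\,0,\,1/\omega(h)\big).$$
This map is a $\beta$-contraction in the norm $\max_h\omega(h)|X(h)|$.

If $h'$ is a neighbor in the layer below $h$, then (5) gives
$$k(h,h')=P(h,h')/\bar P(h,h')=1+O(M^2\epsilon Z),$$
so $|k(h,h')-1|\le\nu$. If $h'=h$ or $h'$ is a neighbor in the layer above, then $\omega(h')\le\omega(h)$, so $0\le k(h,h')\le\nu$.

*An invariant set.* Define the intended signal $\chi$ to be $1$ at references and $\operatorname{val}(z)$ at $N^\sigma(z)$. Inside a wire, let $\chi$ equal its value at the origin. Let $\mathcal K$ be the set of all $X$ such that
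$$X(h)=0\ \text{ if }\chi(h)=0,\qquad |X(h)-1|\le(\ell(h)+1)\alpha\ \text{ if }\chi(h)=1 .$$

Let $X\in\mathcal K$. Its nonzero values lie in $[0.9,1.1]$. The terms of $Y_X(h)$ that come from $h$ itself and from the layer above total at most $1.1(\Delta+1)\nu$ in absolute value. There are three cases.

1. *$\chi(h)=1$.* If $h$ is a source, it has no neighbor below, so $|Y_X(h)-1|\le\alpha$. Otherwise exactly one neighbor below has $\chi=1$, and that neighbor has the sign of $h$. Hence
$$|Y_X(h)-1|\le\ell(h)\alpha+1.1\nu+1.1(\Delta+1)\nu\le(\ell(h)+1)\alpha .$$
The clipping has no effect, since $1/\omega\ge4$.

2. *$\chi(h)=0$ and $h$ is a nonterminal gate.* The reference wire supplies the only neighbor below with the sign of $h$. At least two neighbors below have the opposite sign and $\chi=1$. Hence
$$Y_X(h)\le1.1(1+\nu)-1.8(1-\nu)+1.1(\Delta+1)\nu\le-1/2 .$$

3. *$\chi(h)=0$ and $h$ is a terminal gate or is interior to a wire.* A wire with $\chi=0$ starts at a gate and ends at a gate of the opposite sign. So every neighbor with the sign of $h$ has $\chi=0$. Also $\iota(h)=0$ and $X(h)=0$. Hence $Y_X(h)\le0$.

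Thus $\mathcal T$ maps the nonempty closed set $\mathcal K$ into itself, and its unique fixed point $X^*$ lies in $\mathcal K$.

Now take $h=N^{+1}(z)$ with $z$ nonterminal. Cases 1 and 2 give $Y_{X^*}(h)\ge0.9$ if $\operatorname{val}(z)=1$, and $Y_{X^*}(h)\le-1/2$ otherwise. Substituting $\bar D(h)=p(h)=p_0\ge1$ and $\omega(h)=g^{\operatorname{rk}(z)}/4$ in (11) completes the proof. ∎
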